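# The asymptotic cost of adaptive group testing for general communities is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification by noiseless adaptive group tests in a population of independent families, all infected according to one known joint law. We allow this law to be any rational distribution on any number of members. We prove that no algorithm can then compute the optimal expected number of tests per family, in the limit of many families, even to within one test. The same holds if a vanishing error probability is allowed, or if testing is limited to any fixed number of stages that is at least ten. Consequently, no computable collection of lower bounds is tight for all communities. The zero-error optimum can nevertheless be computed within a factor of three. The hard laws are specially constructed and do not have full support. The proof is a reduction from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

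## 1 Introduction

A group test examines a pool of samples and reports whether any of them is infected [Dorfman, 1943; Aldridge et al., 2019]. Nikolopoulos et al. [2021a] asked how best to use such tests when the population consists of known families, with infections correlated inside each family. For two infection models they gave counting and entropy bounds, and an adaptive algorithm that meets the counting bound in some regimes. They left richer models open.

A full answer would be a formula, or at least a procedure, that turns the infection law of one family into the optimal number of tests per family. There is reason to expect one. The families are independent, the tests are noiseless, and with unrestricted yes/no questions the answer would be the entropy. We show that no such procedure exists.

The obstacle is pooling across families. A positive pool makes the families that contribute to it dependent, so a tester who leaves many such pools unresolved builds a network on the families. We construct families for which it pays to build a network with prescribed short cycles. How well a finite network can follow such a prescription is undecidable. The main work is to show that adaptivity offers no way around building it.

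Our results concern noiseless tests and independent families with a common, arbitrary rational law.

- The asymptotic number of tests per family cannot be computed to within one test. This holds for zero or vanishing error, and for unlimited adaptivity or any limit of at least ten stages.
- Every computable method of proving lower bounds misses the zero-error optimum by more than one test per family for some law.
- The number of families that must be processed together to come within one test of that optimum has no computable bound in terms of the family size.
- Two computable parameters of a single family determine the zero-error optimum within a factor of three.

We make no uncomputability claim for the two specific models of Nikolopoulos et al.

Section 2 gives the models and Section 3 the main theorems. Section 4 introduces an auxiliary game, and Section 5 bounds its cost from below. Section 6 gives a matching algorithm and converts the game into an identification problem.

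**Note:** All proofs are in the Appendix.

## 2 Background and notation

### 2.1 Traditional group testing

A test on a set of people is positive exactly when the set contains an infected person. An adaptive algorithm may choose each pool using all earlier results. An algorithm with a given number of *stages* performs that many batches of parallel tests.

**Known results.** The entropy of the infection vector is a lower bound on the expected number of tests for zero-error identification; see [Li et al., 2014]. For sparse, uniformly placed infections it is asymptotically achievable [Hwang, 1972]. For i.i.d. infections of probability at least $(3-\sqrt5)/2$, individual testing is optimal [Ungar, 1960].

### 2.2 Community and infection models

There are $F$ families of $M$ members. Their infection vectors are independent, with a common known law $\pi$ on $\{0,1\}^M$. Pools may mix families freely. The symmetric probabilistic model (II) of Nikolopoulos et al. is one choice of $\pi$.

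An algorithm has *zero error* if it identifies every infection vector of positive probability. Let $T^*(F)$ be the least expected number of tests of such an algorithm. This sequence is subadditive, so we can define

$$c(\pi)=\lim_{F\to\infty}\frac{T^*(F)}F=\inf_F\frac{T^*(F)}F .$$

Let $c^+(\pi)$ be the same limit for zero-error algorithms with at most ten stages. Let $c^-(\pi)$ be the infimum of $\liminf_F \mathbb E[\text{tests}]/F$ over sequences of adaptive algorithms whose probability of making any error tends to zero. Then

$$c^-(\pi)\le c(\pi)\le c^+(\pi).$$

### 2.3 Subgroup tests

A *finite action* $\sigma$ of a finitely generated free group is a homomorphism to the permutations of a nonempty finite set. A *subgroup test* consists of words $w_1,\dots,w_r$ and a function $f:\{0,1\}^r\to\mathbb Q\cap[0,1]$. Its *sofic value* is

$$\sup_\sigma\ \mathbb E_j\, f\big(\mathbf 1[\sigma(w_1)j=j],\dots,\mathbf 1[\sigma(w_r)j=j]\big),$$

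where $\sigma$ ranges over finite actions and $j$ is a uniform point. We use one deep result.

**Fact 1** ([Bowen et al., 2024, Theorems 7.3 and 7.4], [Bowen et al., 2025, Theorem 1.1]). *No algorithm, given a subgroup test and a rational $\zeta>0$, returns its sofic value to within $\zeta$.*

We need a linear version. Let $\mathcal W$ be a ball of radius at least one in a nontrivial finitely generated free group, and let $b=(b_w)_{w\in\mathcal W\setminus\{1\}}$ be rational coefficients. Writing $\operatorname{fix}$ for the fraction of points fixed by a permutation, set

$$\omega=\sup_\sigma\sum_{w\ne1}b_w\operatorname{fix}\sigma(w).$$

**Lemma 1.** *No algorithm, given $(\mathcal W,b)$ and a rational $\zeta>0$, returns $\omega$ to within $\zeta$.*

### 2.4 Other related work

Correlated infections have been studied for overlapping communities [Nikolopoulos et al., 2021b] and stochastic block models [Ahn et al., 2021]. Nikpey et al. [2024] treat arbitrary priors and use a number of tests of the order of the entropy plus the mean number of infections. Gonen et al. [2022] prove that optimal non-adaptive testing of a given set system is NP-hard. Such finite instances can still be solved by exhaustive search. We know of no earlier undecidability result for exact identification by group tests.

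Fact 1 builds on $\mathrm{MIP}^*=\mathrm{RE}$ [Ji et al., 2020]. Recent preprints prove uncomputability of quantum capacity [arXiv:2612.19998] and Gaussian network capacity [arXiv:2612.51166]. The first is the closest to our work in method: it also starts from subgroup tests and lets copies of one object serve as the points of an action.

We borrow several smaller ideas. Lemma 1 uses a sign-flip permutation, as Bowen et al. do. Our loss is a proper scoring rule in the sense of Savage [1971]. Changing the status of a person without changing any test result is a standard device [Ungar, 1960; Aldridge, 2019]. Theorem 2 uses the familiar simulation of a run of queries by binary search; see [Knop et al., 2021]. Section 6.2 was suggested by the family with a single healthy member in Appendix B.2 of [Nikolopoulos et al., 2021a].

## 3 Computing the number of tests

**Theorem 1 (Uncomputability).** *There is no algorithm that, given $M$ and a rational law $\pi$ on $\{0,1\}^M$, returns a rational number in the interval*

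$$\big[\,c^-(\pi)-1,\ c^+(\pi)+1\,\big].$$

*In particular, no algorithm computes $c(\pi)$ to within one for all rational laws.*

**Corollary 1.**

(a) *Suppose that a program lists, for each rational law $\pi$, rational lower bounds on $c(\pi)$. Then for some $\pi$ all the listed bounds are smaller than $c(\pi)-1$.*

(b) *There is no computable function $\Phi$ such that, for every rational law on $M$ members, some $F\le\Phi(M)$ satisfies $T^*(F)/F\le c(\pi)+1$.*

**Observations:** (a) The first part covers entropy bounds, any computable refinement of them, and any effective hierarchy of linear or semidefinite programs. (b) The theorem concerns algorithms that take $\pi$ as input, with $M$ unbounded. It does not exhibit a single law whose rate is an uncomputable number. (c) The error is additive, and one test is a very small fraction of the cost of our families. Coarse multiplicative estimates are possible, as the next theorem shows.

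Let $P(\pi)$ be the least expected number of *positive* tests in a zero-error algorithm for one family. It can be found by exhaustive search.

**Theorem 2 (Computable community bound).** *For every law $\pi$, with entropy $H_2(\pi)$ in bits,*

$$\max\{H_2(\pi),P(\pi)\}\le c(\pi)\le H_2(\pi)+2P(\pi).$$

## 4 A prediction game

Fix an input $(\mathcal W,b,\zeta)$ of Lemma 1. We construct a game whose optimal cost determines $\omega$ to within a constant multiple of $\zeta$. From here on, the entropy $H$, binary entropy $h$ and relative entropy $D$ are in nats.

### 4.1 Rules

There are three *tiers*, each with $F$ *units*. A unit is a set of people, called its *ports*. The state of a tier-$i$ unit has law $\pi_i$, and units are independent. We write $X_u=1$ if port $u$ is infected.

A player makes two kinds of moves, adaptively and in any order:

- *Test* any pool of ports, at cost 1.
- *Settle* a unit: choose an action $a$ from a finite set, pay a loss $\ell_i(a,\mathbf x)$ that depends on the unit's state $\mathbf x$, and learn $\mathbf x$.

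Every unit must be settled once. The *cost* of a strategy is the expected number of tests plus the expected total loss.

We will choose parameters $K,R,\varepsilon,\delta$, in this order. Constants in $O(\cdot)$ are computable from the choices made before $\delta$. They never depend on $\delta$, $F$ or the strategy. All thresholds for "sufficiently large" and "sufficiently small" are computable, and $\delta$ is always sufficiently small.

### 4.2 Ports and their infection laws

A *junction* is a pair $s=(v,w)$ with $v,w,vw\in\mathcal W$. Let $\mathcal S$ be the set of junctions. The *12-label* of $(v,w)$ is $w$, its *23-label* is $v$, and its *13-label* is $vw$.

A *link of kind $il$* joins two junctions. We call $i$ its source tier and $l$ its target tier.

- Any two distinct junctions with the same $il$-label are joined by a *hard* link of kind $il$.
- For each $w\neq1$, the junctions $(w^{-1},w)$ and $(w,1)$ are joined by a *soft* link of kind 12, denoted $e_w$.

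Two labels determine the third, and the ends of a soft link differ in all three labels. Hence each pair of junctions carries at most one link.

Also, every junction lies on a hard link of each kind. Indeed, a word $w\ne1$ is the label of any given kind at two of $(w,1),(1,w),(w,w^{-1}),(w^{-1},w)$, and the word $1$ is the label of that kind at $|\mathcal W|$ junctions.

Each unit has a *bundle* of $R$ ports for every junction. A port in bundle $s$ of a tier-$i$ unit has *type* $(s,i)$. A *proper triple* is a set of three ports of types $(s,1),(s,2),(s,3)$ for some $s$.

**Lemma 2 (Port parameters).** *One can compute rationals $\rho\in(0.36,0.37)$, $\gamma\in(0,0.1]$, $\theta_{s,i}\in(0.32,0.34)$, and distinct rationals $q_{s,i}\in(0.71,0.72)$, such that:*

(a) *For every $s$, $\sum_i\theta_{s,i}=1$ and $\prod_iq_{s,i}=\rho$. Also $\rho/q_{s,i}>0.511$ for every $i$.*

(b) *Every multiset of types that is not that of a proper triple satisfies $(\sum\theta)(\prod q)\le(1-3\gamma)\rho$.*

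Write $\theta_u$, $q_u$ and $p_u=1-q_u$ for the parameters of port $u$. Under $\pi_i^0$, let the ports be infected independently with probabilities $p_u$. For rational $\delta>0$, define

$$\pi_i(\mathbf x)=\pi_i^0(\mathbf x)\Big(1+\delta\sum (x_u-p_u)(x_{u'}-p_{u'})\Big).\tag{1}$$

The sum runs over links $\{s,s'\}$ with target tier $i$, ports $u$ in bundle $s$, and ports $u'$ in bundle $s'$. This is a rational probability distribution.

### 4.3 Scores

A *simple state* is the following kind of knowledge about the ports:

- Some ports are *known*, with specified values.
- Some disjoint nonempty sets of other ports are *open clauses*. Each lies inside a proper triple and is known to contain an infected port.
- The remaining ports are *free*, and no condition is imposed on them.

A tier-1 port is *active* if it lies in an open clause of size three. A tier-2 port is *active* if it lies in an open clause consisting of itself and a tier-3 port. The *tier-$l$ partner* of an active port is the unit that owns the tier-$l$ port of its clause.

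Put $\tau_{s,1}=1-\rho$ and $\tau_{s,2}=q_{s,1}-\rho$. For $i=1,2$ choose positive integers

$$m_{s,i}\in[\,0.99\,\tau_{s,i}R,\ 0.995\,\tau_{s,i}R\,].$$

In each bundle, the first $m_{s,i}$ active ports in a fixed order are *selected*. If there are fewer, all active ports are selected.

Consider a tier-$i$ unit and a link $e=\{s,s'\}$ of kind $il$. Let $n_e$ count the pairs of selected ports, one from bundle $s$ and one from bundle $s'$, that have the same tier-$l$ partner. Then $n_e\le m_e:=m_{s,i}m_{s',i}$. The unit's *score* is

$$K\sum_{e\text{ hard}}n_e+\sum_{e=e_w\text{ soft}}b_w\frac{n_e}{m_e},$$

where both sums run over links with source tier $i$. Tier-3 units have score zero. Let $N_0$ be the sum of $m_e$ over all hard links.

The score refers to other units, whereas a loss may depend only on the unit being settled. The next lemma bridges this difference.

**Lemma 3 (The posterior reveals the score).** *For each tier one can compute a rational polynomial $\Psi_i$, independent of $\delta$, with the following property. In every simple state, the posterior law $\mu$ of a tier-$i$ unit satisfies*

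$$\Psi_i(\mu)=\delta\cdot\mathrm{score}+O(\delta^2).$$

### 4.4 The loss

Define $\alpha$, $\lambda$ and $\lambda'$ by

$$\alpha=\gamma/9,\qquad \alpha h(\rho)+\lambda\rho=1,\qquad \lambda'=\lambda+\alpha h'(\rho).$$

For a port $u$ of a tier-$i$ unit, set

$$\Delta_u(\mathbf x)=\ln\frac{q_u}{\pi_i(X_u=0\mid X_{-u}=\mathbf x_{-u})},\qquad r_u(\mathbf x)=\lambda\theta_u+\lambda'\Delta_u(\mathbf x).$$

Then $\Delta_u=O(\delta)$, $0\le r_u\le1$ and $\lambda'\rho\ge1/2$.

When $\delta=0$, the posterior of a unit in a simple state is a product law. The infection probability of port $u$ is then one of six distinct numbers:

$$0,\quad 1,\quad p_u,\quad \frac{p_u}{1-\rho},\quad \frac{p_u}{1-q_uq'},\quad\frac{p_u}{1-q_uq''},\tag{2}$$

where $q',q''$ belong to the other two types of its junction. A *forecast* is a law $\nu=(1-\delta^2)\nu^0+\delta^2\cdot\text{uniform}$, where $\nu^0$ is a product law with marginals from (2). There are finitely many forecasts.

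Choose a rational $\varepsilon>0$ so small that, for all tiers and all laws $\mu,\nu$,

$$\varepsilon\,\big|\Psi_i(\mu)-\Psi_i(\nu)-\nabla\Psi_i(\nu)\cdot(\mu-\nu)\big|\le\tfrac12\|\mu-\nu\|_1^2 .$$

With $\mathbf 1_{\mathbf x}$ denoting the point mass at $\mathbf x$, let

$$\ell_i'(\nu,\mathbf x)=-\ln\nu(\mathbf x)-\varepsilon\Psi_i(\nu)-\varepsilon\nabla\Psi_i(\nu)\cdot(\mathbf 1_{\mathbf x}-\nu).$$

Pinsker's inequality gives, for every law $\mu$,

$$0\le\mathbb E_{\mu}\ell'_i(\nu,\cdot)-\big(H(\mu)-\varepsilon\Psi_i(\mu)\big)\le2D(\mu\|\nu).\tag{3}$$

An action consists of a set $A$ of ports declared healthy and a forecast $\nu$. Its loss is

$$\ell_i\big((A,\nu),\mathbf x\big)=\sum_{u\in A}\big(4x_u-r_u(\mathbf x)\big)+\alpha\,\ell_i'(\nu,\mathbf x).\tag{4}$$

These constants make a test of a previously untested proper triple pay for itself, up to $O(\delta^2)$. What remains to be optimized is the score.

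## 5 Lower bound on the cost of the game

Fix a strategy, which we may take to be deterministic. A port is *cleared* once it has been in a negative test. We may assume that pools contain only uncleared ports of unsettled units, and that no test has a result the player can predict with certainty.

The player's knowledge can be complicated. We therefore introduce an *observer*, who knows at least as much and whose knowledge is always a simple state. Initially all ports are free. Call a test *bad* if it is not a proper triple or if it meets an open clause of the observer. The observer follows three rules.

- **Bad test.** Go through its ports in a fixed order, stopping at the first infected one. On reaching an unknown port, expose its value. If it lies in an open clause, expose the whole clause and close it.
- **Other test.** If it contains a known infected port, nothing changes. Otherwise its free ports become known if the result is negative, and form a new open clause if it is positive.
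- **Settlement.** The unit's ports become known. A healthy one is removed from its open clause, if it has one. An infected one closes its clause, whose other ports become free.

These rules preserve simplicity and determine everything the player sees. The *total score* is the sum of the units' scores, each evaluated in the observer's state just before that unit is settled. Let $H_0=H(\pi_1)+H(\pi_2)+H(\pi_3)$.

**Lemma 4 (Cost bound).** *Every strategy has cost at least*

$$\alpha FH_0-\alpha\varepsilon\delta\,\mathbb E[\text{total score}]-O(\delta^2F).$$

**Lemma 5 (Score bound).** *One can compute $K$ from $(\mathcal W,b)$ such that, for sufficiently large $R$, every strategy satisfies*

$$\mathbb E[\text{total score}]\le F(KN_0+\omega+\zeta).$$

## 6 Algorithms

### 6.1 A strategy for the game

Let $\sigma$ be an action on $F$ points with $\sum_w b_w\operatorname{fix}\sigma(w)\ge\omega-\zeta$. Index the units of each tier by these points.

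> **Algorithm 1**
>
> 1. For each junction $s=(v,w)$, point $j$ and index $k\le R$, test the pool made of the $k$-th port of bundle $s$ in tier-1 unit $j$, tier-2 unit $\sigma(w)j$, and tier-3 unit $\sigma(vw)j$.
> 2. Settle tier 1, then tier 2, then tier 3. For each unit, declare its cleared ports healthy. Use the forecast for which $\nu^0$ is its current posterior computed with $\delta=0$.

Each pool has one port from each tier. The actions in a tier therefore depend only on the test results and the states of earlier tiers, so a whole tier can be settled in parallel.

**Lemma 6.** *For sufficiently large $R$, Algorithm 1 has cost at most*

$$F\big(\alpha H_0-\alpha\varepsilon\delta(KN_0+\omega-2\zeta)+O(\delta^2)\big).$$

### 6.2 From the game to exact identification

We now add people whose identification forces the tester to choose an action and pay its loss in tests.

Fix an integer $B$. A *block* consists of $B$ independent units of one tier. Let $\mathcal X$ be its set of port states, which has the same size in all tiers. A block action is a tuple of $B$ unit actions, and $\mathcal A_i$ is the set of these for tier $i$.

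Choose integers $L_0$ and $L\ge1$, and integer block losses $\tilde\ell_i(a,\mathbf x)\in[0,L]$, so that $\tilde\ell_i$ is within 1 of $L_0$ plus the sum of the $B$ unit losses. This can be done effectively because the losses (4) are computable reals. Put $N=12L^2\max_i|\mathcal A_i|$.

For every action $a$, give the block a new set of people, called *route $a$*. It has a *main member* $(a,\mathbf x',k')$ for each $\mathbf x'\in\mathcal X$ and $k'\in\{1,\dots,N\}$, and it has $L$ *extra members*. A *family* consists of three independent blocks, one per tier, with their routes. Let $M$ be its size.

A block is infected as follows.

1. Draw its port state $\mathbf x$ and an independent uniform $k\in\{1,\dots,N\}$.
2. In each route $a$, the *marker* $(a,\mathbf x,k)$ is healthy and all other members are infected. Let $S_a$ consist of the other main members and the first $\tilde\ell_i(a,\mathbf x)$ extra members.
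3. Independently, with probability $1/(12M)$, the block is *exceptional*. In that case one member of each $S_a$, chosen uniformly and independently, is made healthy. Otherwise the block is *ordinary*.

This defines a rational family law $\pi$. To rule out an exceptional state, the tester must work through one entire set $S_a$. By the time it finds a marker, it has usually invested too much in one route to gain from switching.

Let $\Lambda=3(L_0+N|\mathcal X|)$.

**Lemma 7.**

(a) *If, for every $F$, every strategy for the game costs at least $v_-F$, then $c^-(\pi)\ge\Lambda+Bv_--7$.*

(b) *If Algorithm 1 costs at most $v_+F$, then $c^+(\pi)\le\Lambda+Bv_++4$.*

For large $B$, an estimate of the testing rate thus gives an estimate of $\omega$. Theorem 1 follows (Appendix B.1).

## 7 Conclusions

For general community structures, the optimal number of adaptive tests per family can be computed within a constant factor but not within one test. This is so even with independent families, perfect tests and a known prior. Exact, computable answers must therefore restrict the infection law.

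Our proof does not cover laws with full support, exchangeable laws, or laws with only positive dependence. It also leaves open whether some fixed relative accuracy is unattainable, and how far the limit of ten stages can be lowered.

# Appendix

## A Appendix for Section 2: Subgroup tests

### A.1 Proof of Lemma 1

Take a subgroup test $(w_1,\dots,w_r,f)$. Add free generators $z$ and $y_{\mathbf e}$ for $\mathbf e\in\{0,1\}^r$. For an action $\sigma$ and a point $j$, let $\langle v,w\rangle$ be the indicator of $\sigma(v)j=\sigma(w)j$. Its average over $j$ is $\operatorname{fix}\sigma(v^{-1}w)$. Define

$$V=(2^r+1)\langle z,1\rangle+\sum_{\mathbf e}\big(1-\langle y_{\mathbf e},1\rangle-\langle y_{\mathbf e},z\rangle\big)+\sum_k\langle w_k,z\rangle,$$

$$Q=\sum_{\mathbf e}\Big(f(\mathbf e)\langle y_{\mathbf e},1\rangle-\sum_{k:e_k=1}\big(\langle y_{\mathbf e},1\rangle-\langle y_{\mathbf e},w_k\rangle\big)-\sum_{k:e_k=0}\langle y_{\mathbf e},w_k\rangle\Big).$$

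Let $\mathbf e^*=(\langle w_k,1\rangle)_{k\le r}$. We claim that

$$Q-2^r(r+1)V\le f(\mathbf e^*).\tag{5}$$

If $z$ fixes $j$, then $V\ge1$. Otherwise every summand of $V$ is nonnegative. Thus $V$ is a nonnegative integer. Since $Q\le2^r(r+1)$, inequality (5) holds when $V\ge1$.

Suppose $V=0$. Then $\sigma(z)j\ne j$, each $\sigma(y_{\mathbf e})j$ equals $j$ or $\sigma(z)j$, and no $\sigma(w_k)j$ equals $\sigma(z)j$. Hence $\langle y_{\mathbf e},w_k\rangle=\langle y_{\mathbf e},1\rangle e_k^*$. With $\operatorname{dist}$ denoting Hamming distance,

$$Q=\sum_{\mathbf e}\langle y_{\mathbf e},1\rangle\big(f(\mathbf e)-\operatorname{dist}(\mathbf e,\mathbf e^*)\big)\le f(\mathbf e^*).$$

Conversely, take two copies of any action of the original generators. Let $z$ swap the two copies of every point. Let $y_{\mathbf e}$ fix the two copies of a point if $\mathbf e^*=\mathbf e$ there, and swap them otherwise. Then (5) is an equality at every point.

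The sofic value is therefore the supremum of the average of the left side of (5). That average is a rational constant plus a rational combination of fixed-point fractions of nontrivial words. Take a ball $\mathcal W$ containing these words and apply Fact 1. ∎

## B Appendix for Section 3: The main theorems

### B.1 Proof of Theorem 1

Given $(\mathcal W,b,\zeta)$, compute the parameters of Lemma 2, then $K$ and $R$ as in Lemmas 5 and 6, and then $\varepsilon$. Choose $\delta$ so small that the $O(\delta^2)$ terms in Lemmas 4 and 6 are at most $\kappa\zeta$, where $\kappa=\alpha\varepsilon\delta$. None of these choices uses $\sigma$ or $F$.

Put $v_0=\alpha H_0-\kappa KN_0$. By Lemmas 4–6, the hypotheses of Lemma 7 hold with

$$v_\pm=v_0-\kappa\omega\pm3\kappa\zeta .$$

Take $B\ge8/(\kappa\zeta)$ and construct $\pi$. By Lemma 7, every number in $[c^-(\pi)-1,c^+(\pi)+1]$ differs from $\Lambda+Bv_0-B\kappa\omega$ by at most

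$$3B\kappa\zeta+8\le4B\kappa\zeta .$$

The numbers $\Lambda,B,\kappa$ are known rationals and $v_0$ is a computable real. Any number in that interval thus yields $\omega$ to within $5\zeta$. Since $\zeta$ was arbitrary, an algorithm returning such a number would contradict Lemma 1. ∎

### B.2 Proof of Corollary 1

Each $T^*(F)$ can be computed by searching the finitely many decision trees that have no redundant test.

(a) Suppose the program always lists some bound that is at least $c(\pi)-1$. Run it alongside the computation of the upper bounds $T^*(F)/F$. Stop when a lower and an upper bound are within 2 of each other. Their midpoint is within 1 of $c(\pi)$, contradicting Theorem 1.

(b) If $\Phi$ existed, $\min_{F\le\Phi(M)}T^*(F)/F$ would be a computable estimate within 1 of $c(\pi)$. ∎

### B.3 Proof of Theorem 2

The entropy bound gives $c(\pi)\ge H_2(\pi)$.

Take a zero-error algorithm for $F$ families, and fix the states of all families except $j$. We obtain a zero-error algorithm for family $j$ that performs only those tests in which no other family has an infected member. Each positive test of the original algorithm is a positive test of at most one of these $F$ algorithms. Averaging gives $T^*(F)\ge FP(\pi)$.

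For the upper bound, take a single-family algorithm attaining $P(\pi)$. Replace each pooled test by individual tests, stopping at the first positive one. This preserves the number of positive tests. Run the resulting procedure on the $F$ families in succession.

We simulate this procedure in rounds, each ending at its next positive result or at termination. At the start of a round, let $u_1,\dots,u_d$ be the people it would test if all further results were negative. Let $J$ be the index of the first infected one, with $J=d+1$ if there is none. The pool $\{u_1,\dots,u_k\}$ tells us whether $J\le k$. An alphabetic code [Gilbert and Moore, 1959] therefore finds $J$ with at most $H_2(J\mid\text{past})+2$ expected tests.

By the chain rule, the entropy terms sum to $FH_2(\pi)$. The expected number of rounds is at most $FP(\pi)+1$. Hence $T^*(F)\le FH_2(\pi)+2FP(\pi)+2$. ∎

## C Appendix for Section 4: The construction

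### C.1 Proof of Lemma 2

Number the junctions $1,\dots,|\mathcal S|$. Put $(d_1,d_2,d_3)=(1,3,-4)$ and

$$\theta_{s,i}=\tfrac13+10^{-3}\,d_i\,100^{\,s-|\mathcal S|}.$$

These numbers are distinct and lie within $0.004$ of $1/3$. A multiset of them with sum 1 must have three elements. In such a sum, the coefficient of each power of 100 has absolute value at most 12, so all coefficients vanish. The only nonempty multiset of at most three numbers from $\{1,3,-4\}$ with sum zero is $\{1,3,-4\}$. So only proper triples have $\sum\theta=1$.

First take $q_{s,i}=e^{-\theta_{s,i}}$ and $\rho=1/e$. All the stated ranges hold, and $\rho/q_{s,i}\ge e^{-0.671}>0.511$. Since $\Theta e^{-\Theta}<1/e$ for $\Theta\neq1$, every improper multiset has $(\sum\theta)(\prod q)<\rho$.

Throughout the stated ranges, a multiset of size $d\ge10$ has $(\sum\theta)(\prod q)\le0.34\,d\,(0.72)^d<0.7\rho$. Only finitely many strict inequalities remain. They survive when $\rho,q_{s,1},q_{s,2}$ are replaced by close enough rationals and $q_{s,3}=\rho/(q_{s,1}q_{s,2})$. A search finds such rationals and a valid $\gamma$. ∎

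### C.2 Proof of Lemma 3

We first record a fact that is also used later. In a simple state, let $V$ be a union of $O(1)$ free ports and whole open clauses, and condition on all ports outside $V$. At $\delta=0$, the clauses and free ports in $V$ are independent. For $\delta>0$, their law is reweighted by the factors in (1) belonging to the $O(1)$ units that meet $V$. Hence:

> (★) Given the simple state and all ports outside $V$, the law of $X_V$ has density $1+O(\delta)$ with respect to its law at $\delta=0$.

Let $e=\{s,s'\}$ be a link of kind $il$, and let $u,u'$ be ports in bundles $s,s'$ of a tier-$i$ unit. They cannot lie in the same clause, so (★) gives $\operatorname{cov}_\mu(X_u,X_{u'})=O(\delta)$.

Suppose both are active, with clauses $C,C'$, and condition on all ports outside $C\cup C'$. Let $\mathbb E_0$ denote expectation at $\delta=0$, and put $\bar X_u=X_u-\mathbb E_0X_u$. Let $G$ be the sum of the quadratic terms in (1) over the units meeting $C\cup C'$. Expanding in $\delta$, the conditional covariance is

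$$\delta\,\mathbb E_0[\bar X_u\bar X_{u'}G]+O(\delta^2).$$

By independence, a term of $G$ contributes only if it has one port in $C$ and one in $C'$. The only link on $\{s,s'\}$ is $e$. So there is one such term if $u$ and $u'$ have the same tier-$l$ partner, and none otherwise.

If $\hat u,\hat u'$ are the tier-$l$ ports of the two clauses, this term contributes

$$\Gamma_e=\operatorname{cov}_0(X_u,X_{\hat u})\operatorname{cov}_0(X_{u'},X_{\hat u'}).$$

Here $\operatorname{cov}_0(X_u,X_{\hat u})=p_up_{\hat u}(Z^{-1}-Z^{-2})$, where $Z=1-\prod_{y\in C}q_y<1$. Thus $\Gamma_e$ is a nonzero rational depending only on $e$.

By (★), the conditional means of $X_u$ and $X_{u'}$ are within $O(\delta)$ of constants, so their covariance is $O(\delta^2)$. The law of total covariance gives

$$\operatorname{cov}_\mu(X_u,X_{u'})=\delta\,\Gamma_e\,\mathbf 1[\text{same tier-}l\text{ partner}]+O(\delta^2).\tag{6}$$

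Activity of $u$ corresponds to exactly one of the six values in (2). Let $I_u$ be a rational polynomial equal to 1 at that value and 0 at the other five. By (★), $I_u(\mu(X_u=1))$ is within $O(\delta)$ of the indicator that $u$ is active.

Being selected is a Boolean function of the activity indicators. Substituting into its multilinear extension gives a polynomial $\Sigma_u(\mu)$ that is within $O(\delta)$ of the indicator that $u$ is selected.

Let $W_e=K$ for hard links and $W_e=b_w/m_e$ for $e=e_w$. Define

$$\Psi_i(\mu)=\sum_{e=\{s,s'\}}\frac{W_e}{\Gamma_e}\sum_{u,u'}\Sigma_u(\mu)\Sigma_{u'}(\mu)\operatorname{cov}_\mu(X_u,X_{u'}),$$

where $e$ runs over links with source $i$, and $u,u'$ over bundles $s,s'$. A pair that is not selected contributes $O(\delta)\cdot O(\delta)$. The selected pairs are covered by (6). ∎

## D Appendix for Section 5: The lower bound

### D.1 Proof of Lemma 4

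**Step 1: the gain from one test.** Let $\mathcal F$ be the player's history. A configuration consistent with $\mathcal F$ stays consistent if an uncleared port $u$ of an unsettled unit is made infected. So, given $\mathcal F$ and all other ports, $u$ is healthy with probability at most $q_u+O(\delta)\le0.73$.

For the next test $t$, let $E_t$ be the event that it is negative, and put $\rho_t=\mathbb P(E_t\mid\mathcal F)$. Define its gain by

$$g_t=\alpha h(\rho_t)+\mathbb E\Big[\mathbf 1_{E_t}\sum_{u\in t}r_u\Bigm|\mathcal F\Big].$$

Suppose $t$ is not a proper triple. Sequential conditioning gives $\rho_t\le\prod_{u\in t}(q_u+O(\delta))$, and we have $r_u\le\theta_u/\rho+O(\delta)$. If $|t|\le9$, Lemma 2(b) gives $g_t\le\alpha\ln2+1-3\gamma+O(\delta)$. If $|t|\ge10$, then $g_t\le\alpha\ln 2+|t|(0.73)^{|t|}<1/2$. In both cases $g_t\le1-\gamma$.

Now suppose $t$ is a proper triple, and put $\Delta=\sum_{u\in t}\Delta_u$. Let $\beta_t$ be the probability, given $\mathcal F$, that making all of $t$ healthy produces a configuration inconsistent with $\mathcal F$. We claim that

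$$\mathbb E\big[\mathbf 1_{E_t}e^{\Delta}\mid\mathcal F\big]=\rho(1-\beta_t).\tag{7}$$

To see this, condition further on all ports outside $t$. If $X_t=0$ is inconsistent with $\mathcal F$, the integrand vanishes. Otherwise every value of $X_t$ is consistent, so $X_t$ has its prior conditional law. The three ports lie in different units, so $E_t$ then has probability $\prod_{u\in t}q_ue^{-\Delta_u}=\rho e^{-\Delta}$. This proves (7).

Using concavity of $h$, the identity $\sum_{u\in t}\theta_u=1$, and $1+\Delta\le e^\Delta$, we obtain

$$\begin{aligned}g_t&\le\alpha h(\rho)+\alpha h'(\rho)(\rho_t-\rho)+\lambda\rho_t+\lambda'\,\mathbb E[\mathbf 1_{E_t}\Delta\mid\mathcal F]\\&=\alpha h(\rho)-\alpha h'(\rho)\rho+\lambda'\,\mathbb E[\mathbf 1_{E_t}(1+\Delta)\mid\mathcal F]\\&\le1-\lambda'\rho\beta_t\ \le\ 1-\beta_t/2.\end{aligned}\tag{8}$$

**Step 2: bad tests are expensive.** Suppose a proper triple $t$ meets an open clause $C$ at a port $u$. Given the observer's state, $u$ is the only infected port of $C$ with probability at least

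$$\frac{p_u\,\rho/q_u}{1-\rho}-O(\delta)\ge\frac15 .$$

In that event, $u$ is also the only infected port of the earlier positive test that created $C$, because all ports of that test outside $C$ are healthy. Making $t$ healthy then contradicts $\mathcal F$. Hence $\beta_t\ge\frac15\mathbb P(t\text{ is bad}\mid\mathcal F)$.

Let $T$ count all tests and $T_{\rm bad}$ the bad ones. Since $\gamma\le1/10$, the bounds above give

$$\mathbb E\sum_tg_t\le\mathbb ET-\gamma\,\mathbb ET_{\rm bad}.\tag{9}$$

**Step 3: entropy.** Let $\mu_j$ be the observer's posterior for unit $j$ just before it is settled. The observer eventually learns all ports, whose entropy is $FH_0$. We split this entropy by the chain rule.

- Settling unit $j$ contributes $H(\mu_j)$.
- A test that is not bad contributes the entropy of its result given the observer's knowledge. Conditioning reduces entropy, so these tests contribute at most $\mathbb E\sum_th(\rho_t)$ in total.
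- During a bad test, each unknown port reached is infected with conditional probability at least $1/4$ and causes at most three exposures. So at most 12 ports are exposed on average, contributing at most $12\ln2<9$. The exposures determine the result.

Therefore

$$\mathbb E\sum_jH(\mu_j)\ge FH_0-\mathbb E\sum_th(\rho_t)-9\,\mathbb ET_{\rm bad}.\tag{10}$$

**Step 4: the losses.** Declaring an uncleared port healthy adds at least $4\cdot\frac14-1=0$ to the expected loss. Declaring a cleared port adds $-r_u\le0$. Each port is cleared at most once. So the expected total of the first terms in (4) is at least $-\mathbb E\sum_t\mathbf 1_{E_t}\sum_{u\in t}r_u$.

The player's forecast is determined by the observer's history. By (3), the second term in (4) has conditional expectation at least $\alpha H(\mu_j)-\alpha\varepsilon\Psi(\mu_j)$, where $\Psi$ is the polynomial of the unit's tier.

Adding $\mathbb ET$ and using (10), the cost is at least

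$$\mathbb ET-\mathbb E\sum_tg_t-9\alpha\,\mathbb ET_{\rm bad}+\alpha FH_0-\alpha\varepsilon\,\mathbb E\sum_j\Psi(\mu_j).$$

The first three terms have a nonnegative sum, by (9) and $9\alpha=\gamma$. Lemma 3 completes the proof. ∎

### D.2 Proof of Lemma 5

A clause keeps its identity when healthy ports are removed from it. Call a port the *witness* of a clause if it is the clause's only infected port.

**Step 1: a port witnesses at most one clause during the whole game.** If $u$ witnesses $C$, then $C$ can close only when $u$ becomes known. So $u$ is never free again and belongs to no later clause.

**Step 2: partner maps.** Say that a unit *passes* if, when settled, it has $n_e=m_e$ on every hard link whose source is its tier. A unit that fails loses at least $K$ from the maximum hard score.

Consider a passing unit of tier 1 or 2. Every junction lies on a hard link of each kind. Hence each bundle has its full number of selected ports, and these ports have a common partner in each later tier. Junctions with equal labels are linked, so this partner depends only on the corresponding label. We obtain maps $\phi^{12}_w,\phi^{13}_w$ on passing tier-1 units and $\phi^{23}_w$ on passing tier-2 units, for every $w\in\mathcal W$.

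**Step 3: typical units.** Write $p_{s,l}=1-q_{s,l}$. Call a tier-$i$ unit *typical* if both of the following hold for every junction $s$.

1. Its bundle $s$ has at most $1.006\,p_{s,i}R$ infected ports.
2. If $i\le2$ and this bundle has $m_{s,i}$ selected ports at settlement, then more than $0.503\,p_{s,l}R$ of their clauses are witnessed by the tier-$l$ port. This is required for $l=2,3$ when $i=1$, and for $l=2$ when $i=2$.

By (★), each port is infected with probability $p_{s,i}+O(\delta)$ given all others. Likewise, given the observer's state and all ports outside a selected clause, its tier-$l$ port is the witness with probability

$$\frac{p_{s,l}\,\rho/q_{s,l}}{\tau_{s,i}}+O(\delta).$$

Since $0.99\cdot0.511>0.505$, the count in condition 2 dominates a binomial variable of mean at least $0.505\,p_{s,l}R$. Hoeffding's inequality shows that a unit is atypical with probability at most $3|\mathcal S|e^{-c_0R}$, for an absolute constant $c_0>0$.

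Call a unit *good* if it passes and is typical. Let $n_{\rm f}$ and $n_{\rm a}$ count the failing and the atypical units, and put $n_*=n_{\rm f}+n_{\rm a}$.

**Step 4: the maps are nearly bijections and nearly compose.** At a junction $s$, a good tier-1 unit supplies more than $0.503\,p_{s,l}R$ witnesses in bundle $s$ of its tier-$l$ partner. Different tier-1 units have different clauses, so by Step 1 their sets of witnesses are disjoint. This has two consequences for each map $\phi^{1l}_w$:

- Any unit is the image of at most seven good tier-1 units, because $8\cdot0.503\cdot0.28>1$.
- A typical unit is the image of at most one, by condition 1.

Next let $s=(v,w)$, and suppose that $j$ and $j'=\phi^{12}_w(j)$ are good. The selected clauses of $j$, and those of $j'$, each supply more than $0.503\,p_{s,2}R$ witnesses in bundle $s$ of $j'$. By condition 1, the two sets share a port. By Step 1, that port identifies a single clause. The tier-3 port of this clause belongs both to $\phi^{13}_{vw}(j)$ and to $\phi^{23}_v(j')$. Hence

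$$\phi^{13}_{vw}(j)=\phi^{23}_v\big(\phi^{12}_w(j)\big).\tag{11}$$

This argument does not depend on the order in which units were settled.

All but $(1+14|\mathcal W|)n_*$ tier-1 units are good and have only good images. On these units, the maps $\phi^{12}_w,\phi^{13}_w$ are injective and satisfy (11). Extend their restrictions to bijections between tiers, and extend each $\phi^{23}_v$ arbitrarily.

**Step 5: extracting an action.** Identify the three tiers so that $\phi^{12}_1$ and $\phi^{13}_1$ are the identity. Write $\approx$ for agreement outside at most $Cn_*$ points, with $C$ computable from $\mathcal W$ alone. This relation is preserved by composing with any map on the left and with a bijection on the right.

Equation (11) at $(v,1)$ gives $\phi^{23}_v\approx\phi^{13}_v$, and in particular $\phi^{23}_1\approx\mathrm{id}$. At $(1,w)$ it then gives $\phi^{13}_w\approx\phi^{12}_w$. Consequently

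$$\phi^{12}_{vw}\approx\phi^{12}_v\phi^{12}_w\qquad\text{for every junction }(v,w).$$

Define an action by $\sigma(y)=\phi^{12}_y$ for each generator $y$. The junction $(y,y^{-1})$ gives $\phi^{12}_{y^{-1}}\approx\sigma(y)^{-1}$. Induction on word length gives $\phi^{12}_w\approx\sigma(w)$ for all $w\in\mathcal W$.

For a passing tier-1 unit $j$, the ratio $n_e/m_e$ on the soft link $e_w$ is the indicator that its partners with 12-labels $w$ and $1$ coincide. For any unit, this ratio lies in $[0,1]$. The total soft score is therefore at most

$$F\sum_wb_w\operatorname{fix}\sigma(w)+C_1n_*\le F\omega+C_1n_*,$$

with a positive integer $C_1$ computable from $(\mathcal W,b)$. Taking $K=C_1$ gives

$$\text{total score}\le FKN_0-Kn_{\rm f}+F\omega+C_1n_*=F(KN_0+\omega)+C_1n_{\rm a}.$$

Finally, $\mathbb En_{\rm a}\le9F|\mathcal S|e^{-c_0R}$, which is at most $F\zeta/C_1$ for large $R$. ∎

## E Appendix for Section 6: The algorithms

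### E.1 Proof of Lemma 6

The pools of Algorithm 1 are disjoint proper triples. There are no bad tests, and the observer knows exactly what the player knows. We follow the proof of Lemma 4 and bound the slack in each step.

Each test has $\beta_t=0$, $\rho_t=\rho+O(\delta)$ and $\Delta=O(\delta)$. The inequalities in (8) thus lose only $O(\delta^2)$, and $g_t=1-O(\delta^2)$. There are $|\mathcal S|RF$ tests. Inequality (10) and the bound on the first terms of (4) are equalities.

By (★), the posterior $\mu_j$ has density $1+O(\delta)$ with respect to the law $\nu^0$ used by the algorithm. Bounding relative entropy by $\chi^2$-divergence gives $D(\mu_j\|\nu^0)=O(\delta^2)$. Since $\nu\ge(1-\delta^2)\nu^0$, we also have $D(\mu_j\|\nu)=O(\delta^2)$. By (3) and Lemma 3, the cost is at most

$$\alpha FH_0-\alpha\varepsilon\delta\,\mathbb E[\text{total score}]+O(\delta^2F).$$

At settlement, a tier-1 port is active exactly when its pool is positive. A tier-2 port is active exactly when its pool is positive and the pool's tier-1 port is healthy. Given all other pools, these events have probabilities $\tau_{s,1}+O(\delta)$ and $\tau_{s,2}+O(\delta)$. So every bundle of a given tier-1 or tier-2 unit has its full number of selected ports, except with probability at most $|\mathcal S|e^{-c_1R}$, for an absolute $c_1>0$.

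A unit with full bundles attains its maximum hard score, because the partner of unit $j$ for a label $w$ is always $\sigma(w)j$. If it is in tier 1, its soft score is $\sum_wb_w\mathbf 1[\sigma(w)j=j]$. Hence

$$\frac{\mathbb E[\text{total score}]}F\ge KN_0+\omega-\zeta-\Big(KN_0+2\sum_w|b_w|\Big)|\mathcal S|e^{-c_1R}.$$

Since $N_0\le|\mathcal S|^2R^2$, the last term is at most $\zeta$ for large $R$. ∎

### E.2 Proof of Lemma 7

**Part (a).** Take an identification algorithm for $F$ families with error probability $P_e$. Our bound will be linear in $P_e$, so we may fix any randomness the algorithm uses. We build a player for the game with $BF$ units per tier, who simulates the algorithm and settles whole blocks.

For each block, the player privately draws the index $k$ and whether the block is exceptional. It settles exceptional blocks immediately with arbitrary actions, and then samples their remaining data.

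To answer a test, the player *probes* its route members in a fixed order until it finds an infected one. Members of settled blocks have known status. For a member of an unsettled block there are two cases.

- It is a main member $(a,\mathbf x',k')$ with $k'=k$. We call this an *accident*. The player settles the block with an arbitrary action and so learns the member's status.
- Otherwise the member is infected. If $L$ distinct members of its route $a$ have now been probed, the player settles the block with action $a$.

If an infected route member is found, the player answers "positive" and *charges* the test to that member's block. If none is found, it tests the pool's ports in the game and reports the result. At the end it settles any remaining blocks arbitrarily. The simulation is exact, and

$$\#\{\text{tests of the algorithm}\}\ge\#\{\text{tests in the game}\}+\#\{\text{charges}\}.\tag{12}$$

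*Accidents are rare.* Fix everything except the index $k$ of one ordinary block. Until an accident occurs, the probes made up to that block's settlement do not depend on $k$. They involve at most $L|\mathcal A_i|$ distinct members of the block. So an accident has probability at most $L|\mathcal A_i|/N\le1/(12L)$.

*Almost every ordinary block has a completed route.* Call an ordinary block *complete* if all members of some $S_a$ were probed. If it is incomplete, choose an unprobed member of each $S_a$ and make these members healthy. This gives an exceptional state of positive probability. No test result changes, because every test containing an infected route member still contains a probed infected one.

The new infection vector has probability at least $\pi_{\min}$ times that of the old one, where $\pi_{\min}$ is the least positive value of $\pi$. If the algorithm was correct on the old vector, its output on the new vector is the old vector. The new vector then determines both the old vector and the altered block. Summing the probabilities of the new vectors shows that the expected number of incomplete blocks is at most $1/\pi_{\min}+3FP_e$. This is $o(F)$ when $P_e\to0$.

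*Charges cover the losses.* Each distinct infected member that is probed accounts for at least one charge. Consider a complete block without an accident. Since $|S_a|\ge L$ for every $a$, it was settled with some action $a$ after $L$ infected members of route $a$ had been probed. If $S_a$ was completed, the block received at least

$$|S_a|=N|\mathcal X|-1+\tilde\ell_i(a,\mathbf x)$$

charges. If another set $S_{a'}$ was completed, it received at least $|S_{a'}|+L$ charges, which is no smaller. In both cases, charges minus loss is at least $N|\mathcal X|-1$.

An accident lowers this bound by at most $L$. An exceptional or incomplete block lowers it by at most $M$. Averaged over the $3F$ blocks, expected charges minus expected loss is therefore at least

$$N|\mathcal X|-1-\tfrac1{12}-\tfrac1{12}-o(1).$$

By hypothesis and the definition of $\tilde\ell_i$, the game tests and the block losses together have expectation at least $BFv_-+3F(L_0-1)$. Substituting into (12) and dividing by $F$ gives $c^-(\pi)\ge\Lambda+Bv_--7$.

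**Part (b).** On $F$ families, run $B$ copies of Algorithm 1 side by side. All port tests form the first stage. To settle a block with action $a$, use three stages:

1. Test each of the $N|\mathcal X|$ main members of route $a$ individually.
2. If exactly one is healthy, it is the marker and reveals $(\mathbf x,k)$. Test the first $\tilde\ell_i(a,\mathbf x)$ extra members individually.
3. If a second healthy member was found in either step, test every member of the block individually.

If the third step is not needed, then all of $S_a$ is infected. The block is ordinary, and $(\mathbf x,k)$ determines the status of all its members. In every case the block is identified without error and $\mathbf x$ is learned, so Algorithm 1 can continue.

The blocks of one tier are handled in parallel, for $1+3\cdot3=10$ stages in total. The third step is needed only for exceptional blocks and costs at most $1/12$ test per block in expectation. The expected number of tests per family is at most

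$$Bv_++3(L_0+1)+3N|\mathcal X|+\tfrac14\le\Lambda+Bv_++4.$$

Running this algorithm on disjoint batches of $F$ families gives the bound on $c^+(\pi)$. ∎
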